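# Sharing Intermittent Spectrum: A Short Proof of Equilibrium Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry, Honig, Nguyen, Subramanian and Vohra model wireless Service Providers (SPs) that compete in quantities over licensed bands and an intermittently available open access band. We give a short proof of their theorem that this game has exactly one equilibrium. The proof applies when the inverse demand is differentiable, concave and strictly decreasing, the latencies are differentiable, convex and strictly increasing, and the shared band is available with positive probability. It also allows some of these functions to have flat pieces. It compares the marginal revenue of a single SP at two equilibria, and avoids a faulty step in the 2017 argument. For linear demand and latency, the same first-order conditions give short proofs of their results on which SPs leave the open access band and on welfare with many symmetric SPs. In the symmetric linear model we also show that, for any number $N\ge2$ of SPs, social welfare is maximized by either licensing or opening the entire shared band.

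## 1 Introduction

A regulator that lets commercial SPs use an incumbent's spectrum can license it, open it to all of them, or do some of each. Whichever it chooses, the SPs must move their traffic back to their own bands when the incumbent returns. Berry et al. [1] compare these policies through the equilibria of a Cournot game with congestion. The comparison is meaningful because each policy leads to one equilibrium. That is their most general result, [1, Theorem 6.1], and we take it as their main theorem.

Our objective is a proof of that theorem that can be checked in a few minutes. Suppose there were two equilibria, the second serving at least as many customers as the first. By counting traffic, we find an SP that has expanded on one band while the load that prices its other band has moved favorably. Its expansion shows that its marginal revenue has risen. But either it serves more customers in total, or it has withdrawn from its other band, and both show that its marginal revenue has fallen. The complete proof consists of Lemma 2.1 and Appendix 8.1. The only result it quotes is the standard existence theorem for concave games, which [1] also uses.

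We also reprove the two principal economic findings of [1], both for linear demand and latency. The first is that a sufficiently large SP stays out of the open access band. We obtain it from one inequality that holds for any number of SPs. The second is that with many symmetric SPs, open access is best for consumers while licensing is best for revenue and social welfare. We obtain it by factoring the welfare difference between two policies.

A few of the statements in [1] fail as printed, in boundary cases or through a misprint. We identify each one next to the corresponding theorem. Theorem numbers and comments on [1] refer to its 2017 arXiv version; we have not checked them against the journal version.

### 1.1 Related work

Uniqueness is argued in [1] by computing all second derivatives of the payoffs and testing Rosen's condition of diagonal strict concavity [9]. That condition can fail under the stated hypotheses (Section 6). Harks [2] determines the curvature restriction that this kind of argument needs in congestion games. The linear results in [1] use a potential function and solve a separate linear system for each pattern of band usage. Perakis and Sun [7] treat a related linear model without intermittency.

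The method closest to ours is that of Orda, Rom and Shimkin [6], who compare marginal costs at two equilibria of a routing game on parallel links. **The idea of this comparison is theirs.** It was extended by Richman and Shimkin [8], by Harks and Timmermans [4], and recently, through a matroid exchange theorem, by Harks [3]. Treating unserved demand as an additional link turns Cournot games into games of this type [5], so a reduction offers another route to uniqueness here. Our proof is a direct adaptation with fewer steps. It needs no reduction or exchange lemma, it handles aggregate and individual quantities in a single comparison, and it needs only two of the three marginal quantities to be strictly monotone. The use of one scalar equation in Appendix 8.2 follows the approach of Szidarovszky and Yakowitz [10] to the classical Cournot game.

Section 2 describes the model. Sections 3–5 treat the linear case with two, many symmetric, and asymmetric SPs. Section 6 states the main theorem, and Section 7 concludes. The theorems are proved in the appendix, beginning with the main one.

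## 2 The Model

There are $N\ge2$ SPs. SP $i$ chooses traffic $x_i\ge0$ for its licensed spectrum and $w_i\ge0$ for the open access band. Write
$$y_i=x_i+w_i,\qquad Y=\sum_i y_i,\qquad S=\sum_i w_i .$$
The shared spectrum is available with probability $\alpha\in[0,1]$. When it is available, the two kinds of traffic see latencies $\ell_{i,w}(x_i)$ and $\ell_w(S)$. Otherwise both see $\ell_i(y_i)$. With inverse demand $P$, the prices are
$$p_i=P(Y)-(1-\alpha)\ell_i(y_i)-\alpha\ell_{i,w}(x_i),\qquad 
p_i^w=P(Y)-(1-\alpha)\ell_i(y_i)-\alpha\ell_w(S),$$
and SP $i$ maximizes $R_i=p_ix_i+p_i^ww_i$. An equilibrium is a pure Nash equilibrium of this game. As in [1, Section 2], nonnegativity of the quantities is the only constraint. Prices that are actually paid turn out to be nonnegative in equilibrium.

Throughout, all functions are differentiable on $[0,\infty)$. The demand $P$ is concave, nonincreasing and not constant. The latencies are nonnegative, convex and nondecreasing.

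### 2.1 Marginal Revenue and Marginal Costs

Define the marginal revenue of SP $i$, net of the cost of pre-emption, and its marginal costs on the two bands:
$$
\begin{aligned}
r_i(y_i,Y)&=P(Y)+y_iP'(Y)-(1-\alpha)\big[\ell_i(y_i)+y_i\ell_i'(y_i)\big],\\
c_i(x_i)&=\alpha\big[\ell_{i,w}(x_i)+x_i\ell_{i,w}'(x_i)\big],\\
c_w(w_i,S)&=\alpha\big[\ell_w(S)+w_i\ell_w'(S)\big].
\end{aligned}
$$
Call $r_i$ *strict* if $P$ is strictly decreasing or $(1-\alpha)\ell_i$ is strictly increasing. Call $c_i$ *strict* if $\alpha\ell_{i,w}$ is strictly increasing, and $c_w$ *strict* if $\alpha\ell_w$ is.

**Lemma 2.1.**

1. *If the SP's own quantity strictly increases and the corresponding total does not decrease, then $r_i$ weakly decreases, while $c_i$ and $c_w$ weakly increase. A strict marginal changes strictly.*
2. *At an equilibrium,*
$$r_i\le c_i,\ \text{with equality if }x_i>0;\qquad r_i\le c_w,\ \text{with equality if }w_i>0. \tag{1}$$

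**Proof:** Let $f$ be convex and nondecreasing, and let $0\le u<\hat u\le\hat U$ and $0\le U\le\hat U$. Then
$$f(U)+uf'(U)\le f(\hat U)+uf'(\hat U)\le f(\hat U)+\hat uf'(\hat U).$$
If $f$ is strictly increasing, then $f'(\hat U)\ge (f(\hat U)-f(0))/\hat U>0$, so the last inequality is strict. Part 1 follows by taking $f=-P$, $(1-\alpha)\ell_i$, $\alpha\ell_{i,w}$ and $\alpha\ell_w$. Part 2 holds because $\partial R_i/\partial x_i=r_i-c_i$ and $\partial R_i/\partial w_i=r_i-c_w$. ∎

### 2.2 The Linear Model and Welfare Measures

In the *linear model*, SP $i$ owns bandwidth $B_i>0$ and holds a license to $W_i\ge0$ units of the shared band. A further $W_0$ units are open access. We take $\alpha\in(0,1]$ and
$$P(Y)=1-Y,\qquad \ell_i(y)=\frac{y}{B_i},\qquad \ell_{i,w}(x)=\frac{x}{B_i+W_i},\qquad \ell_w(S)=\frac{S}{W_0}.$$
An SP's two licensed bands can be pooled in this way because its split between them affects no rival, and the minimum of $u^2/B_i+v^2/W_i$ subject to $u+v=x$ is $x^2/(B_i+W_i)$. If $W_0=0$, all $w_i$ are zero.

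With $k_i=1+2(1-\alpha)/B_i$, the marginals are
$$r_i=1-Y-k_iy_i,\qquad c_i=\frac{2\alpha x_i}{B_i+W_i},\qquad c_w=\frac{\alpha(S+w_i)}{W_0}. \tag{2}$$
All three are strict, so the equilibrium exists and is unique by Theorem 6.1. Consumer surplus is $CS=Y^2/2$, and social welfare is $SW=CS+\sum_iR_i$.

## 3 Two Service Providers

The following is [1, Theorem 3.4].

**THEOREM 3.1.** *In the linear model with $N=2$ and $W_0>0$, the equilibrium has $x_1,x_2>0$. It has $w_1=0<w_2$ if and only if*
$$B_1+W_1+2(1-\alpha)\frac{W_1}{B_1}\ \ge\ 2(W_0+W_2)+2B_2+2+4(1-\alpha)\frac{W_0+W_2}{B_2}. \tag{3}$$

The proof is in Appendix 8.2. The statement in [1] has $x_2>w_2$, which should read $y_2>w_2$, as it does in the appendix of that paper. Indeed, when $w_1=0$, (1) and (2) give $x_2/w_2=(B_2+W_2)/W_0$, which can be less than one.

## 4 Many Symmetric Service Providers

Fix $B,W>0$ and $\beta\in[0,1]$. Let $B_i=B/N$, $W_i=(1-\beta)W/N$ and $W_0=\beta W$, so that $\beta$ is the open fraction of the shared band.

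**THEOREM 4.1.** *In the symmetric linear model:*

1. *Consumer surplus is strictly increasing in $\beta$, for each $N\ge2$ and in the limit $N\to\infty$.*
2. *In the limit $N\to\infty$, social welfare and total revenue are each maximized at $\beta=0$ and nowhere else.*
3. *For each $N\ge2$, the maximum of social welfare is attained at $\beta=0$ or at $\beta=1$.*

The proof is in Appendix 8.3. Parts 1 and 2 contain [1, Theorem 4.3]; for $\alpha=0$ nothing depends on $\beta$. Part 3 is suggested in [1] on the basis of numerical plots.

The proof also explains part 2. In the limit, a unit of open spectrum carries twice the traffic of a licensed unit. Welfare falls because opening spectrum less than doubles the effective bandwidth of the market.

## 5 Asymmetric Providers

Give each SP the index
$$h_i=k_i(B_i+W_i)+2\alpha=B_i+W_i+2+2(1-\alpha)\frac{W_i}{B_i}.$$

**THEOREM 5.1.** *In the linear model with $W_0>0$, the equilibrium has $S>0$ and $x_i>0$ for all $i$. Moreover, $w_i=0$ if and only if*
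$$\sum_{j=1}^N\frac{(h_i-h_j)^+}{h_j+2k_jW_0}\ \ge\ 1. \tag{4}$$

The SPs that use the open band are therefore those with the smallest indices. The next result is [1, Theorem 5.1].

**Corollary 5.2.** *Consider the linear model with $W_0>0$.*

1. *Let one SP hold $(B_1,W_1)$, and let $n$ others hold $(B_2/n,W_2/n)$ each. If*
$$B_1+W_1+2(1-\alpha)\frac{W_1}{B_1}>2(1-\alpha)\frac{2W_0+W_2}{B_2},$$
*then $w_1=0$ for all large $n$.*
2. *Let $\alpha<1$, and let there be two groups of $n$ SPs, with each member of group $i$ holding $(B_i/n,W_i/n)$. If $W_i/B_i>(2W_0+W_j)/B_j$, where $j\ne i$, then group $i$ does not use the open band for all large $n$.*

Both results are proved in Appendix 8.2. The restriction $\alpha<1$ in part 2 is not stated in [1], but it is needed. For $\alpha=1$, (4) requires $B_i+W_i>B_j+W_j+2+2W_0$, which the hypothesis of part 2 does not imply.

## 6 General Latency and Demand

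We now state the main theorem, under the standing assumptions of Section 2.

**THEOREM 6.1.** *An equilibrium exists, and at any equilibrium the price on every band that an SP uses is nonnegative. The equilibrium is unique if, for each $i$, at least two of $r_i$, $c_i$, $c_w$ are strict. If there is no open access band, it suffices that $r_i$ or $c_i$ is strict for each $i$.*

The proof is in Appendix 8.1. The theorem in [1] assumes concave decreasing demand and convex increasing latencies, together with either

- (a) $P'(0)<0$ and $\ell_w'(0)>0$, or
- (b) $\ell_i'(0)>0$ and $\ell_{i,w}'(0)>0$ for all $i$.

Suppose $\alpha>0$. If "decreasing" and "increasing" are meant strictly, all three marginals are strict, and neither condition is needed. If flat pieces are allowed, (a) makes $r_i$ and $c_w$ strict. Condition (b) makes $c_i$ strict, and also a second marginal unless $\alpha=1$ and both $P$ and $\ell_w$ have flat pieces.

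In the two cases left over, uniqueness is false in general:

- If $\alpha=0$, payoffs depend only on the totals $y_i$. These are unique under (a) or (b), by the last sentence of the theorem, but their split is arbitrary.
- If $\alpha=1$, take $P(Y)=1-((Y-1)^+)^3$, $\ell_w\equiv1$ and $\ell_i(x)=\ell_{i,w}(x)=1+x$. Then (b) holds, yet every profile with $x=0$ and $S\le1$ is an equilibrium.

The argument in [1] relies on $\mathbf 1\mathbf y^T$ being positive semidefinite for $\mathbf y\ge0$. This fails for $\mathbf y=(Y,0)$ with $Y>0$, as $\mathbf z=(1,-2)$ shows. The conclusion drawn from it fails too. For these vectors and $P(Y)=1-Y^9$, the demand terms of the quadratic form that is claimed to be negative equal $12P'(Y)-2YP''(Y)=36Y^8>0$. Small linear latencies do not offset this.

## 7 Conclusions

Uniqueness in the intermittent spectrum game follows from the monotonicity of three marginal quantities, with no second derivatives. In the linear model, the same first-order conditions determine which SPs use the open band and, for symmetric SPs, how welfare depends on the amount opened. We have not determined whether partial opening can be optimal with asymmetric SPs or nonlinear latencies.

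## 8 Appendix

### 8.1 Proof of Theorem 6.1

**Existence.** We use [9, Theorem 1]: a game with nonempty compact convex Euclidean strategy sets has a pure equilibrium if each payoff is continuous and is concave in the player's own strategy.

By Lemma 2.1, $R_i$ is a concave function of $x_i+w_i$, minus convex functions of $x_i$ and of $w_i$. Since $P$ is concave, nonincreasing and not constant, $P(q)\le0$ for some $q>0$. The game restricted to $y_i\le q$ has an equilibrium. A deviation to $y_i>q$ earns at most zero, which is what serving nobody earns, so this is an equilibrium of the full game.

The definitions give $p_i\ge r_i-c_i$ and $p_i^w\ge r_i-c_w$. By (1), prices on bands in use are therefore nonnegative.

**Uniqueness.** Let $(x,w)$ and $(\hat x,\hat w)$ be distinct equilibria, labeled so that $\hat Y\ge Y$. Some SP $i$ satisfies
$$\text{(I)}\quad \hat x_i>x_i\ \text{ and }\ \hat S\le S,\qquad\text{or}\qquad \text{(II)}\quad \hat w_i>w_i\ \text{ and }\ \hat S\ge S .$$
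Indeed, if $\hat S\ge S$ and $\hat w\ne w$, then some $w_i$ rises, giving (II). Otherwise $\hat S<S$ or $\hat w=w$. Then $\sum_j\hat x_j\ge\sum_jx_j$ and $\hat x\ne x$, so some $x_i$ rises, giving (I).

Let $r$ and $\hat r$ be the values of $r_i$ at the two equilibria. Apply Lemma 2.1 to the band on which SP $i$ has expanded:
$$\text{(I)}\quad \hat r=c_i(\hat x_i)\ge c_i(x_i)\ge r,\qquad\qquad \text{(II)}\quad \hat r=c_w(\hat w_i,\hat S)\ge c_w(w_i,S)\ge r. \tag{5}$$

We now show that $r\ge\hat r$. If $\hat y_i>y_i$, this is the monotonicity of $r_i$. If $\hat y_i\le y_i$, the SP's traffic on its other band has strictly fallen, and so
$$\text{(I)}\quad r=c_w(w_i,S)\ge c_w(\hat w_i,\hat S)\ge\hat r,\qquad\qquad \text{(II)}\quad r=c_i(x_i)\ge c_i(\hat x_i)\ge\hat r .$$

In every case, the proofs of $\hat r\ge r$ and $r\ge\hat r$ use two different marginals. At least one of the two is strict, which is a contradiction.

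If there is no open band, some $\hat y_i=\hat x_i$ exceeds $y_i=x_i$. Then (5)(I) and the monotonicity of $r_i$ give the contradiction. ∎

### 8.2 Proofs of Theorem 5.1, Theorem 3.1 and Corollary 5.2

**Theorem 5.1.** By (1) and (2), an SP with $y_i>0$ has $r_i>0$. It follows that $Y<1$. An SP with $y_i=0$ would then have $r_i=1-Y>0=c_i$, contrary to (1). So $r_i>0$ for all $i$, and (1) gives $x_i>0$ and $S>0$.

Put $m_i=x_i/(B_i+W_i)$. The conditions $r_i=c_i$ and $c_i\le c_w$ become
$$1-Y=k_iw_i+h_im_i,\qquad 2W_0m_i\le S+w_i,$$
with equality in the second if $w_i>0$. Eliminate $m_i$ and set $t=2W_0(1-Y)/S$. This gives $(t-h_i)S\le(h_i+2k_iW_0)w_i$, again with equality if $w_i>0$. That is,
$$\frac{w_i}{S}=\frac{(t-h_i)^+}{h_i+2k_iW_0}.$$
These shares sum to one, so $F(t)=1$, where $F(u)=\sum_j(u-h_j)^+/(h_j+2k_jW_0)$. The function $F$ is nondecreasing, and is strictly increasing where it is positive. Hence
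$$w_i=0\iff h_i\ge t\iff F(h_i)\ge1.\qquad ∎$$

**Theorem 3.1.** For $N=2$ and $i=1$, (4) reads $h_1\ge2h_2+2k_2W_0$, which is (3). If $w_1=0$, then $w_2=S>0$. ∎

**Corollary 5.2.** Let an SP with index $h$ face $n$ SPs that each hold $(B_j/n,W_j/n)$, and let any remaining SPs have index $h$ too. Those $n$ SPs have
$$h^{(n)}=2+2(1-\alpha)\frac{W_j}{B_j}+\frac{B_j+W_j}{n},\qquad k^{(n)}=1+\frac{2n(1-\alpha)}{B_j}.$$
Condition (4) reads $h\ge h^{(n)}+(h^{(n)}+2k^{(n)}W_0)/n$. As $n\to\infty$, the right side tends to $2+2(1-\alpha)(2W_0+W_j)/B_j$. In part 1, $h=h_1$. In part 2, $h\to2+2(1-\alpha)W_i/B_i$. In each case the hypothesis says that the inequality is strict in the limit. ∎

### 8.3 Proof of Theorem 4.1

The equilibrium is unique and hence symmetric. Every band that exists is used: this follows from Theorem 5.1 if $\beta>0$, and directly from (1) if $\beta=0$. Put
$$\varepsilon=\frac1N,\qquad K=1+\varepsilon+\frac{2(1-\alpha)}{B},\qquad \theta=\frac{2}{1+\varepsilon}>1,\qquad \Delta=(\theta-1)\beta W.$$
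Let $m$ be the load $x_i/(B_i+W_i)$ on the licensed bands. By (2), the equalities in (1) say that $1-KY=2\alpha m$ and $S=\theta m\beta W$. Therefore
$$Y=m(B+W+\Delta),\qquad \frac1m=K(B+W+\Delta)+2\alpha. \tag{6}$$
All the formulas below are continuous in $\varepsilon$, so the limit $N\to\infty$ is the case $\varepsilon=0$.

As $\beta$ increases, $\Delta$ increases, $m$ decreases, and $Y=(1-2\alpha m)/K$ increases, all strictly. This proves part 1.

Social welfare is total utility minus total latency cost:
$$SW=Y-\frac{Y^2}2-\frac{(1-\alpha)Y^2}{B}-\alpha m^2(B+W+\Delta+\theta\Delta).$$
Here we used $(1-\beta)+\theta^2\beta=1+(1+\theta)(\theta-1)\beta$. Multiplying $1=KY+2\alpha m$ by $Y/2$ gives $Y/2=KY^2/2+\alpha m^2(B+W+\Delta)$, and so
$$SW=\frac Y2+\frac{\varepsilon Y^2}{2}-\alpha\theta\Delta m^2 .$$
Let $\bar m$ and $\bar Y$ be the values at $\beta=0$. By (6), $\bar m-m=K\Delta m\bar m$, and thus $Y-\bar Y=2\alpha\Delta m\bar m$. It follows that
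$$SW(\beta)-SW(0)=\alpha\Delta m\,\Big[\bar m\big(1+\varepsilon(Y+\bar Y)\big)-\theta m\Big]. \tag{7}$$

For $\varepsilon=0$ the bracket equals $\bar m-2m$. This is negative, because $\Delta=\beta W<B+W$ and (6) give $1/m<2/\bar m$. Thus $SW(\beta)<SW(0)$ for $\beta>0$. Revenue is $SW-CS$, and $CS$ is smallest at $\beta=0$, so part 2 follows.

For any $\varepsilon$, the bracket in (7) increases with $\beta$. So does the nonnegative factor $\Delta m=\Delta/(1/\bar m+K\Delta)$. If $SW(\beta)>SW(0)$, both factors are positive, and therefore $SW(1)\ge SW(\beta)$. This proves part 3. ∎
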